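\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\grad}{grad}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short proof of the Kang--Salmon--Yau theorem on estimation algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kang, Salmon and Yau proved that a non-degenerate diffusion on a closed connected manifold, observed through a non-constant smooth function, has an infinite-dimensional estimation algebra. We deduce this in a few lines from the fact that a bounded polynomial is constant. On principal symbols, taking the commutator with the drift operator of the filtering equation is differentiation along a geodesic. It follows that, under the same hypotheses, the algebra contains a differential operator of every order.
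\end{abstract}

\section{Introduction}

Nonlinear filtering asks for the conditional law of a random signal given noisy measurements. In continuous time, the unnormalized conditional density obeys the Duncan--Mortensen--Zakai (DMZ) equation \cite{Zakai}. Brockett and Clark \cite{BC} and Mitter \cite{Mitter} proposed studying the Lie algebra generated by the operators in this equation, now called the estimation algebra. When its dimension is finite, the Wei--Norman method \cite{WN} can be used to build filters like that of Kalman and Bucy \cite{KB}. For Euclidean state spaces there is an extensive structure theory, which includes Ocone's restriction on the observation function \cite{Ocone}, the classification in maximal rank \cite{Yau}, and recent constructions in non-maximal rank \cite{KDY}.

Let $M$ be a connected smooth manifold without boundary. We study the model
\begin{equation}\label{eq:model}
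\begin{split}
dX_t&=V_0(X_t)\,dt+\sum_{\nu=1}^{l}V_\nu(X_t)\circ dW^\nu_t,\\
dY_t&=h(X_t)\,dt+dB_t,
\end{split}
\end{equation}
with smooth vector fields $V_0,\dots,V_l$, a smooth map $h=(h^1,\dots,h^m)\colon M\to\R^m$, and independent standard Brownian motions $W$ and $B$. The diffusion is \emph{non-degenerate} if the second-order part of its generator is positive definite everywhere.

Our aim is a simpler proof of the main theorem of Kang, Salmon and Yau \cite[Theorem~1]{KSY}. The last sentence of the statement below is an additional conclusion that comes with the proof.

\begin{theorem}[Main Theorem]\label{thm:main}
Suppose that $M$ is closed and connected, the diffusion in \eqref{eq:model} is non-degenerate, and $h$ is not constant. Then the estimation algebra $\calE$ (Definition~\ref{def:E}) has infinite dimension. In fact, for every $k\ge0$ it contains an operator of order exactly $k$.
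\end{theorem}

Connectedness is implicit in \cite{KSY}, and we use it only to find a point where $dh\ne0$. Such a point is needed, since a locally constant $h$ gives an abelian algebra of dimension at most $m+1$.

For completeness we also prove the companion result \cite[Theorem~2]{KSY}. Gradients refer to the metric determined by the diffusion (Section~\ref{sec:geo}).

\begin{theorem}[Main Theorem II]\label{thm:II}
Let the diffusion be non-degenerate, with $M$ not necessarily compact. Suppose that a component $f$ of $h$ has critical points $x\ne y$, and that some solution $\gamma\colon\R\to M$ of $\gamma'=(\grad f)\circ\gamma$ tends to $x$ at $-\infty$ and to $y$ at $+\infty$. Then $\calE$ has infinite dimension.
\end{theorem}

The only earlier proof of Theorem~\ref{thm:main} that we know is the original one. It iterates the nonlinear map $Qf=|\grad f|^2$ on a non-constant component of $h$. One shows that no iterate is constant, and that each critical point of an iterate is both a critical point and a zero of all later iterates. One then selects a new critical point at every stage and obtains linear independence from a triangular matrix of values.

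We instead commute repeatedly with one fixed operator and follow the result along one curve. No critical points have to be found or tracked, and independence is automatic because the operators obtained have different orders. The only tools are the Leibniz rule and the existence of geodesics for all time.

The idea has a Euclidean prototype in Ocone's theorem that functions in a finite-dimensional estimation algebra on $\R^n$ are polynomials of degree at most two \cite{Ocone}. There, growth of order under repeated commutators forces the function to be a polynomial, and $Q$ then bounds its degree. The proof in \cite{KSY} adapts the second step. Our observation is that the first step works on a manifold, with geodesics in place of lines, and that on a closed manifold it is already enough. The passage from commutators to Poisson brackets is classical \cite{Hormander}. McLachlan and Murua \cite{MM} use it to study the Lie algebra generated by a Euclidean Laplacian and a potential.

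\section{Preliminaries and notation}

All functions and coefficients are real and smooth, and a function is identified with the operator of multiplication by it. Write $(x,\xi)$ for the coordinates on $T^*M$ induced by a chart. The \emph{principal symbol} of an operator $D=\sum_{|\alpha|\le k}d_\alpha(x)\partial^\alpha$ is
\[
\sigma_k(D)(x,\xi)=\sum_{|\alpha|=k}d_\alpha(x)\xi^\alpha .
\]
By the chain rule this is a well-defined function on $T^*M$. It is nonzero precisely when $D$ has order exactly $k$.

Let $e_i$ be the $i$th unit multi-index. Up to terms of order at most $|\alpha|+|\beta|-2$, the Leibniz rule gives
\[
[b\,\partial^\alpha,c\,\partial^\beta]\equiv
\sum_i(\alpha_i\,b\,\partial_ic-\beta_i\,c\,\partial_ib)\,
\partial^{\alpha+\beta-e_i}.
\]
Now let $P$ and $D$ have orders at most $2$ and $k$, and put $p=\sigma_2(P)$ and $s=\sigma_k(D)$. Summing over monomials shows that $[P,D]$ has order at most $k+1$, and gives the familiar formula
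\begin{equation}\label{eq:poisson}
\sigma_{k+1}([P,D])=\sum_i\left(
\frac{\partial p}{\partial\xi_i}\frac{\partial s}{\partial x^i}
-\frac{\partial p}{\partial x^i}\frac{\partial s}{\partial\xi_i}\right).
\end{equation}

\section{Background on filtering on manifolds}

\subsection{The geodesics attached to a non-degenerate diffusion}\label{sec:geo}

The signal has generator $L=\frac12\sum_{\nu=1}^lV_\nu^2+V_0$. Write its principal symbol as
\[
p(x,\xi)=\frac12\sum_{i,j}a^{ij}(x)\xi_i\xi_j,\qquad a^{ij}=a^{ji}.
\]
By non-degeneracy, $g=(a^{ij})^{-1}$ is a Riemannian metric. Its geodesic equations, in Hamiltonian form, are
\begin{equation}\label{eq:geo}
\dot x^i=\frac{\partial p}{\partial\xi_i},\qquad
\dot\xi_i=-\frac{\partial p}{\partial x^i}.
\end{equation}
If $M$ is closed, every solution exists for all $t\in\R$, because it stays in a level set of $p$ and these sets are compact.

\subsection{The DMZ equation and the estimation algebra}

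The Stratonovich form of the DMZ equation is
\[
d\rho=L_0\rho\,dt+\sum_{i=1}^mh^i\rho\circ dY^i_t,
\qquad L_0=L^*-\frac12h^\top h,
\]
where $L^*$ is the formal adjoint of $L$ for the Riemannian measure; see \cite{KSY}. The equation only motivates the following definition and plays no part in the proofs.

\begin{definition}\label{def:E}
The estimation algebra $\calE$ is the smallest real vector space of differential operators that contains $L_0,h^1,\dots,h^m$ and is closed under commutators.
\end{definition}

Taking the adjoint does not change the second-order coefficients, so $\sigma_2(L_0)=p$. By \eqref{eq:poisson} and the chain rule, for every $D$ of order at most $k$ and every solution $z(t)=(x(t),\xi(t))$ of \eqref{eq:geo},
\begin{equation}\label{eq:key}
\sigma_{k+1}([L_0,D])(z(t))=\frac{d}{dt}\,\sigma_k(D)(z(t)).
\end{equation}

\section{Infinite-dimensionality of the estimation algebra}

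\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a component $f$ of $h$ and a geodesic $z(t)=(x(t),\xi(t))$, $t\in\R$, with $df(\dot x(0))\ne0$. The function $u(t)=f(x(t))$ is bounded and non-constant, so it is not a polynomial. Hence none of its derivatives vanishes identically.

Define $D_k\in\calE$ by $D_0=f$ and $D_{k+1}=[L_0,D_k]$. Then $D_k$ has order at most $k$, and $k$ applications of \eqref{eq:key} give
\[
\sigma_k(D_k)(z(t))=u^{(k)}(t)\not\equiv0 .
\]
Thus $D_k$ has order exactly $k$, and $D_0,D_1,D_2,\dots$ are linearly independent.
\end{proof}

\begin{remark}\label{rem:complete}
Compactness served only to make the geodesic complete and $u$ bounded. The same proof therefore applies whenever $g$ is a complete metric on a connected manifold and some component of $h$ is bounded and non-constant. That component need not have any critical points.
\end{remark}

\begin{remark}
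A reader who wishes to avoid differential equations, and does not need the assertion about orders, can instead reduce the argument of \cite{KSY} to one step. Let $M$ be closed and connected and $h$ non-constant. The functions in $\calE$ are stable under $Q\phi=[[L_0,\phi],\phi]=|\grad\phi|^2$. If $\dim\calE<\infty$, choose a $Q$-stable vector space $U$ of functions that contains a non-constant $\phi$ and has the least possible dimension. Let $x$ maximize $Q\phi$. The subspace $\{\psi\in U:d\psi(x)=0\}$ omits $\phi$. It is $Q$-stable, because for each of its elements $Q\psi\ge0$ vanishes at $x$. It also contains $Q\phi$, which is positive at $x$ and zero at a maximum of $\phi$, hence non-constant. This contradicts minimality.
\end{remark}

For Theorem~\ref{thm:II} we keep the sequence of functions and the gradient line used in \cite{KSY}. Only the ending is different: a bounded polynomial replaces the asymptotics of solutions of constant-coefficient differential equations.

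\begin{proof}[Proof of Theorem~\ref{thm:II}]
Let $A$ be the vector field $\grad f$, acting on functions. By \eqref{eq:poisson}, $[L_0,f]$ equals $A$ plus a function, so $[[L_0,f],\phi]=A\phi$ for every function $\phi$. Hence the functions $f,Af,A^2f,\dots$ lie in $\calE$.

Suppose they are linearly dependent. Dividing a relation by its first nonzero coefficient, we obtain $r,N\ge0$ and constants $c_k$ such that
\[
A^r\phi=0,\qquad \phi=f+\sum_{k=1}^Nc_kA^kf .
\]
Then $(\phi\circ\gamma)^{(r)}=(A^r\phi)\circ\gamma=0$, so $\phi\circ\gamma$ is a polynomial. It has the finite limits $\phi(x)$ and $\phi(y)$, so it is constant and $\phi(x)=\phi(y)$. Since $A$ vanishes at $x$ and $y$, this says that $f(x)=f(y)$. But $\gamma$ is non-constant, so
\[
f(y)-f(x)=\int_{\R}|\gamma'(t)|^2\,dt>0,
\]
a contradiction.
\end{proof}

\section{Conclusion}

For a non-degenerate diffusion, the iterated commutators of $L_0$ with an observation function record the derivatives of that function along geodesics. A finite-dimensional estimation algebra has bounded order, so it forces the observation to be polynomial along every geodesic. On a closed connected manifold only constants have this property, which gives the theorem of Kang, Salmon and Yau.

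\end{document}
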